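# Memory Limits for Robust Stochastic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a one-pass algorithm with $S$ bits of memory can optimize the two robust PCA objectives to which Goes, Zhang, Arora and Lerman apply stochastic gradient descent. The input is $T\le e^{c\sqrt D}$ independent points from an arbitrary distribution on the unit ball of $\mathbb R^D$. The first objective is the mean length of the projection onto a subspace of fixed dimension. Once the memory can hold the output, its minimax excess risk is $T^{-1/2}+\min\{S^{-1/4},\sqrt{D/S}\}$, up to powers of $\log(DT)$. The second objective is the mean distance to a subspace of fixed codimension, and its rate is $\min\{D^{-1/2},T^{-1/2}+\sqrt{D/S}\}$ in the same sense. Thus, unlike ordinary PCA, both problems have an error floor that decays only polynomially with the memory. The lower bounds are unconditional. The matching algorithms use unrestricted running time and free random bits.

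## 1 Introduction

Principal Component Analysis (PCA) fits a $d$-dimensional subspace to data in $\mathbb R^D$, and it is well suited to streaming. Stochastic gradient descent (SGD) stores $O(Dd)$ numbers, and for fixed $d$ its excess risk after $T$ samples is $\tilde O(T^{-1/2})$, with no assumption on the eigengap [1]. Higher accuracy requires more samples but hardly any more memory.

PCA is, however, easily misled by outliers. Goes et al. [11] therefore proposed stochastic algorithms for objectives in which the squared norm is replaced by a smaller power $p$, mainly $p=1$. Their Method One and Method Two apply SGD to

$$\max\ \mathbb E_x|U^Tx|^p\quad\text{subject to } U\in\mathbb R^{D\times d},\ \|U\|\le1, \tag{1}$$

$$\min\ \mathbb E_x|U^Tx|^p\quad\text{subject to } U\in\mathbb R^{D\times (D-d)},\ U^TU=I. \tag{2}$$

Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm. Both methods keep the $O(Dd)$ storage of ordinary SGD, but neither comes with a guarantee. The guarantee in [11] is an excess risk of $\sqrt{d(D-d)/T}$ for a convex relaxation of (2) with a $D\times D$ matrix variable. One would like a similar statement for (1) and (2) themselves.

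We show that small memory rules this out, and we quantify what it allows. Define

$$n_*=\min\{T,\ \max(\sqrt S,\ S/D)\},\qquad \varrho(n)=\min(n,D)^{(1-p)/2}\,n^{-1/2}. \tag{3}$$

Suppose that $0<p\le1$, that $d$ is fixed, that $T\le e^{c\sqrt D}$, and that $S\ge CDd\log(2DT)$. We prove that the minimax excess risk for (1) is $\varrho(n_*)$ up to logarithmic factors. In other words, *$S$ bits are worth $\max(\sqrt S,S/D)$ samples*, and further samples give at most a polylogarithmic gain. We obtain a matching pair of bounds for (2) in fixed codimension. The lower bounds extend to every $0<p<2$.

For $p=1$ and polynomially many samples there are three consequences.

* With $\tilde O(Dd)$ bits and fixed $d$, every algorithm for (1) has worst-case excess risk $\tilde\Omega(D^{-1/4})$.
* With $\tilde O(D^2)$ bits and $d=D-1$, no algorithm for (2) improves on the worst-case guarantee of a random hyperplane by more than logarithmic factors. This includes every rounding of the convex method of [11] run at logarithmic precision.
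* On worst-case streams, a $(1+\epsilon)$-approximate least absolute deviations subspace requires $\tilde\Omega(d^2/\epsilon^2)$ bits, when $d$ and $1/\epsilon$ are at least polylogarithmic in the stream length and the stream is long enough (Corollary 4.5).

## 2 Review of Relevant Work

### 2.1 Robust Subspace Fitting

For $p=1$, problems (1) and (2) are NP-hard [14, 3], but this does not limit the memory of an algorithm with unrestricted time. Under distributional assumptions on the inliers, robust PCA can be streamed in nearly linear memory [6].

For arbitrary data and $1\le p<2$, Lewis-weight sampling preserves every sum $\sum_t|\langle u,x_t\rangle|^p$ within $1\pm\epsilon$ using $\tilde O(D/\epsilon^2)$ points [4]. Li, Wang and Woodruff [12] proved that a data structure estimating such sums needs $\tilde\Omega(D/\epsilon^2)$ bits. We borrow their idea of exploiting the slow Fourier decay of $|t|^p$. Our bound is larger by a factor of the dimension, and it applies to streaming algorithms that only report a near-optimal subspace.

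### 2.2 Memory Lower Bounds

Raz [17] showed that learning an $m$-bit parity requires $\Omega(m^2)$ bits or exponentially many samples. For labels of bias $\eta$, Garg et al. [10] proved $\Omega(m^2/\eta)$ and conjectured $\Omega(m^2/\eta^2)$. The optimal bound was recently obtained in [21]; see also [22], which includes a general bound for noisy labels. For continuous data there are lower bounds for regression [5, 18] and for non-Gaussian component analysis [8, 20]. Those of [20] are nearly quadratic in the dimension.

Our Proposition 3.3 is a Gaussian counterpart of the $m^2/\eta^2$ law. We prove it directly and claim no priority for that law. The distributions are of the hidden-direction type of [7], in the periodic form of [2], and the proof uses a decomposition of Forbes and Kelley [9]. Our contribution is the resulting pair of minimax rates, including the algorithm that attains $S^{-1/4}$. We are not aware of earlier memory-dependent rates for (1) or (2).

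## 3 A Hard Family of Distributions

A *one-pass algorithm with $S\ge1$ bits* has states $M_t=\Phi_t(M_{t-1},x_t)\in\{0,1\}^S$, and its output is a function of $M_T$. All these maps are arbitrary measurable functions. They may depend on a random seed, which is not charged to memory.

Let $\mathcal R_1$ and $\mathcal R_2$ be the minimax expected excess risks of such algorithms for (1) and (2), over distributions on the unit ball. Throughout, $\ell=\ln(3T)$, and $c,C$ denote positive constants depending only on $p$.

Let $\gamma=N(0,I_m/m)$, $\omega\ge20\ell$ and $0<|\eta|\le1/5$. For $w\in\mathbb R^m$ define

$$P_w(dz)=\frac{1+\eta\cos(\omega\langle w,z\rangle)}{\kappa_w}\,\gamma(dz),\qquad \kappa_w=1+\eta e^{-\omega^2|w|^2/(2m)}.$$

We draw $w\sim N(0,I_m)$, and write $\bar w=w/|w|$ and $\mathcal W=\{w:\sqrt m/2\le|w|\le2\sqrt m\}$. On $\mathcal W$ we have $|\kappa_w-1|\le1/(3T)$, so $\kappa_w^{\pm t}\le2$ for $t\le T$.

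### 3.1 Small Memory Cannot Find the Direction

We begin by counting integer points near a subspace.

**Lemma 3.1.** *Let $t\le T$, let $V\subset\mathbb R^t$ be a subspace of dimension at most $N$, and let $\lambda\ge1$. Then*

$$\sum_{a\in\mathbb Z^t}\exp\big(-\lambda|a|^2-\ell\operatorname{dist}(a,V)^2\big)\le\exp(3Ne^{-\lambda}+1).$$

*Proof.* For $s\ge1$ and real $y$, Poisson summation gives the first inequality in

$$\sum_{j\in\mathbb Z}e^{-s(j-y)^2}\le\sum_{j\in\mathbb Z}e^{-sj^2}\le1+3e^{-s}. \tag{4}$$

Let $A=\lambda I+\ell P_{V^\perp}$. Completing squares, write $a^TAa=\sum_i s_i(a_i-y_i)^2$, where $y_i$ is linear in $a_1,\dots,a_{i-1}$. The pivots $s_i$ are Schur complements, so they lie in $[\lambda,\lambda+\ell]$. Their product is $\det A=\lambda^{\dim V}(\lambda+\ell)^{t-\dim V}$.

Summing over $a_t,\dots,a_1$ in that order bounds our sum by $\exp(3\sum_ie^{-s_i})$. On $s\ge1$, the function $e^{-s}$ is convex in $\ln s$. Bounding it by its chord gives $\sum_ie^{-s_i}\le Ne^{-\lambda}+Te^{-\lambda-\ell}$. Finally, $3Te^{-\ell}=1$. □

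Let $\mathbb E_0$ denote expectation when $z_1,z_2,\dots$ are drawn from $\gamma$, independently of $w$. For a degree $k$, put

$$f_j=\cos(\omega\langle w,z_j\rangle),\qquad Q_t=\sum_{J\subset[t],\,|J|=k}\ \prod_{j\in J}f_j.$$

**Lemma 3.2.** *Let $t\le T$ and $1\le k\le m/(4\ell)$. If $M$ is a function of $z_1,\dots,z_t$ with at most $2^S$ values, then*

$$\eta^{2k}\,\mathbb E_0\big(\mathbb E_0[Q_t\mid M,w]\big)^2\le C\,4^{-k}\exp(45\eta^2S/m).$$

*Proof.* Let $Z$ have columns $z_1,\dots,z_t$, and let $Z'$ be a conditionally independent copy of $Z$ given $M$. Let $\mathcal A=\{a\in\{0,\pm1\}^t:|a|^2=k\}$, which has at most $e^{k\ell}$ elements. Since $Q_t=2^{-k}\sum_{a\in\mathcal A}e^{i\omega\langle w,Za\rangle}$, integration over $w$ gives

$$\mathbb E_0\big(\mathbb E_0[Q_t\mid M,w]\big)^2=\mathbb EK,\qquad K=4^{-k}\sum_{a,b\in\mathcal A}e^{-\omega^2|Za-Z'b|^2/2}\le e^{m/2}.$$

Put $r=\sqrt{k/\ell}$, and call $(a,b)$ a *match* if $|Za-Z'b|\le r/10$. Because $\omega\ge20\ell$, all other pairs together contribute at most $1$ to $K$.

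We use the following small-ball bound. A Gaussian vector with covariance $s^2I_m/m$, where $s>r$, lies in a given ball of radius $r/5$ with probability at most $(\sqrt e/5)^m\le e^{-m}$. This follows by multiplying the maximal density by the volume of the ball.

Let $N=\lceil2S/m\rceil+2$, and consider two events.

* $E_1$: some $b,b'\in\mathcal A$ satisfy $|b-b'|>r$ and $|Z'(b-b')|\le r/5$.
* $E_2$: there are matches $(a_i,b_i)$, $i\le N$, with each $a_i$ at distance more than $r$ from the span of $a_1,\dots,a_{i-1}$.

A union bound gives $\Pr(E_1)\le e^{2k\ell-m}\le e^{-m/2}$.

For $E_2$, suppose first that $Z$ and $Z'$ are independent. Fix the pairs, condition on $Z'$, and reveal $Za_1,Za_2,\dots$ in order. The small-ball bound applies at each step. A union bound over the pairs then gives probability at most $e^{N(2k\ell-m)}\le e^{-Nm/2}$.

Let $\pi_v=\Pr(M=v)$, and let $q_v\le\pi_v^2$ be the probability, under independence, of $E_2\cap\{M(Z)=M(Z')=v\}$. For the conditionally independent pair,

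$$\Pr(E_2)=\sum_v\frac{q_v}{\pi_v}\le\sum_v\sqrt{q_v}\le2^{S/2}e^{-Nm/4}\le e^{-m/2}.$$

Hence each of $E_1,E_2$ contributes at most $1$ to $\mathbb EK$.

Now suppose neither event occurs. Greedy selection gives a subspace of dimension less than $N$ that is within $r$ of every matched $a$. By Lemma 3.1 and $\ell r^2=k$, there are at most $\exp((\lambda+1)k+3Ne^{-\lambda}+1)$ such $a$.

The partners $b$ of a given $a$ are within $r$ of one another. By (4), their number is at most $e^{\ell r^2}(1+3e^{-\ell})^T\le e^{k+1}$. Therefore

$$\mathbb EK\le3+4^{-k}\exp\big((\lambda+2)k+3Ne^{-\lambda}+2\big).$$

Choose $e^\lambda=(e\eta)^{-2}$, which is at least $e$, and use $N\le2S/m+3$. □

**Proposition 3.3.** *There is an absolute constant $0<c_0\le1/25$ with the following property. Suppose that $m\ge\ell^2/c_0$ and*

$$\eta^2\le c_0\max\{m/T,\ m^2/(S\ell)\}. \tag{5}$$

*If a one-pass algorithm with $S$ bits reads $T$ samples from $P_w$ and outputs a unit vector $u$, then with probability at least $3/4$,*

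$$w\in\mathcal W\quad\text{and}\quad|\langle u,\bar w\rangle|\le1/2. \tag{6}$$

*Proof.* Fix the seed. For small $c_0$ we have $\Pr(w\notin\mathcal W)\le1/8$. It remains to show that $B=\{w\in\mathcal W,\ |\langle u,\bar w\rangle|>1/2\}$ has probability at most $1/8$. The spherical cap bound and a change of measure give

$$\mathbb E_01_B\le2e^{-m/8},\qquad \Pr(B)\le2\,\mathbb E_0\Big[1_B\prod_{t\le T}(1+\eta f_t)\Big].$$

Suppose that $\eta^2\le c_0m/T$. On $\mathcal W$ we have $\mathbb E_0[(1+\eta f_t)^2\mid w]\le1+1/T+\eta^2$. Cauchy–Schwarz gives $\Pr(B)\le Ce^{-m/16+c_0m/2}$, which suffices.

Suppose instead that $\eta^2\le c_0m^2/(S\ell)$, and let $k=\lfloor m/(16\ell)\rfloor$. Following [9], we group the monomials of degree above $k$ by their $(k+1)$-st smallest index:

$$\prod_{t\le T}(1+\eta f_t)=\sum_{|J|\le k}\prod_{j\in J}\eta f_j+\sum_{t\le T}\eta^kQ_{t-1}\cdot\eta f_t\prod_{j>t}(1+\eta f_j).$$

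The first sum has at most $(T+1)^k\le e^{m/16}$ terms, each bounded by $1$. Against $1_B$ it contributes at most $2e^{-m/16}$.

For the second sum, put $Y_t=1_B\,\eta f_t\prod_{j>t}(1+\eta f_j)$. Because the algorithm makes one pass, $Y_t$ is independent of $Q_{t-1}$ given $(M_{t-1},w)$. Moreover,

$$\mathbb E_0\big[|Y_t|\ \big|\ M_{t-1},w\big]\le1_{\mathcal W}(w)\,|\eta|\,\kappa_w^{T-t}\le1.$$

By Lemma 3.2 and Cauchy–Schwarz, the second sum contributes at most $CT\,2^{-k}\exp(23c_0m/\ell)$. Since $T\le e^\ell$ and $m/\ell\ge\ell/c_0$, both contributions are as small as required when $c_0$ is small. □

### 3.2 Robust Objectives Depend on the Direction

Our data points will be $x=z/|z|$ with $z\sim P_w$. With respect to the uniform measure $\sigma$ on the sphere, $x$ has density $(1+\eta\chi_w(x))/\kappa_w\le2$. Here $\chi_w$ is the cosine averaged over the radius $|z|$ under $\gamma$, so $|\chi_w|\le1$. For a unit vector $u$,

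$$F_w(u):=\mathbb E|\langle u,x\rangle|^p=\frac{\beta+\eta\Psi_w(u)}{\kappa_w},\qquad \Psi_w(u)=\int\chi_w(x)|\langle u,x\rangle|^p\,d\sigma, \tag{7}$$

where $\beta=\int|x_1|^pd\sigma$ lies in $[cm^{-p/2},m^{-p/2}]$.

**Lemma 3.4.** *Let $0<p<2$, $\omega\ge C$ and $m\ge\omega^2$. There is $c_1=c_1(p)>0$ such that (6) implies*

$$\Psi_w(u)-\Psi_w(\bar w)\ge\Gamma:=c_1\,\omega^{-1-p}m^{-p/2}.$$

*Proof.* Let $g$ be a standard Gaussian vector, and put $h(\xi)=\mathbb E[|g_1|^p\cos(\xi g_1)]/\mathbb E|g_1|^p$, so that $|h|\le1$. For $0<p<2$, the function $|t|^p$ is a positive multiple of $\int_0^\infty(1-\cos st)s^{-1-p}ds$. Hence $h(\xi)$ is a positive multiple of

$$\int_0^\infty\Big(e^{-\xi^2/2}-\tfrac12e^{-(\xi-s)^2/2}-\tfrac12e^{-(\xi+s)^2/2}\Big)s^{-1-p}ds.$$

Let $\xi\ge2$. For $s\le1$ the integrand is nonpositive, because $e^{-t^2/2}$ is convex on $[1,\infty)$. On $s>1$ we keep the positive term, together with the middle term on $[\xi-1,\xi]$. The integral is then at most $e^{-\xi^2/2}/p-\frac12e^{-1/2}\xi^{-1-p}$. Thus $h(\xi)\le-c\xi^{-1-p}$ for $\xi\ge C$.

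Put $y=\omega w/\sqrt m$, so that $\omega/2\le|y|\le2\omega$ and

$$\Psi_w(u)=\mathbb E\big[|\langle u,g\rangle|^p|g|^{-p}\cos\langle y,g\rangle\big].$$

Write $|g|^{-p}$ as a multiple of $\int_0^\infty s^{p-1}e^{-s^2|g|^2/2}ds$ and rescale $g$. This gives

$$\frac{\Psi_w(u)}\beta=\int\exp\Big(-\frac{|y|^2-\langle u,y\rangle^2}{2(1+s^2)}\Big)\,h\Big(\frac{\langle u,y\rangle}{\sqrt{1+s^2}}\Big)\,\nu(ds),$$

where $\nu$ is the probability measure with density proportional to $s^{p-1}(1+s^2)^{-(m+p)/2}$.

Under $\nu$, the variable $s^2/(1+s^2)$ has the $\mathrm{Beta}(p/2,m/2)$ law, whose second moment is at most $8/m^2$. So $\nu(s>1)\le32\omega^{-4}$. Splitting the integral at $s=1$ yields

$$\Psi_w(\bar w)/\beta\le-c\omega^{-1-p}+32\omega^{-4},\qquad|\Psi_w(u)|/\beta\le e^{-3\omega^2/64}+32\omega^{-4}.$$

The claim follows for large $\omega$, since $1+p<4$. □

From now on, $\omega=C_1\ell$ and $m\ge m_0:=\lceil C_2\ell^2\rceil$. The constants $C_1,C_2$ are chosen large enough for Proposition 3.3 and Lemma 3.4.

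## 4 Limits of Robust PCA Stochastic Algorithms

### 4.1 Method One

Recall $n_*$ and $\varrho$ from (3).

**Theorem 4.1.** *Let $0<p<2$, $D\ge2d$ and $D\ge C\ell^2$. Then*

$$\mathcal R_1\ge\frac{c\,\varrho(n_*)}{d\,\ell^{C}}.$$

*The factor $d$ can be omitted if $\min(n_*,D)\ge d^{2/p}$.*

*Proof.* Put

$$b=\min(n_*,D),\qquad m=\max\{m_0,\lceil b/2\rceil\},\qquad\eta=-\sqrt{c_0b/(4n_*\ell)}.$$

Then $m+d-1\le D$ and $b/2\le m\le C\ell^2b$. By (3), either $T=n_*$ or $S=n_*b$. In both cases (5) holds.

Define $\Delta_0$ by $(\Delta_0/m)^{p/2}=\Gamma/4$, so that $\Delta_0=c\ell^{-2-2/p}$. Let $\tau=1$ if $d=1$, and $\tau=\min\{1/2,\ p\Delta_0/(4d\Gamma)\}$ otherwise.

With probability $\tau$, a data point is $z/|z|\in\mathbb R^m$ with $z\sim P_w$. Otherwise it is uniform among the basis vectors $e_{m+1},\dots,e_{m+d-1}$. This stream can be simulated from samples of $P_w$ with no extra memory.

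Given the output $U$, delete its rows beyond $m+d-1$. Replace $UU^T$ by a rank-$d$ orthogonal projector $P\succeq UU^T$ on $\mathbb R^{m+d-1}$. This cannot decrease the objective $F(P)=\mathbb E(x^TPx)^{p/2}$.

By counting dimensions, the range of $P$ contains a unit vector $u\in\mathbb R^m$. Write $P=uu^T+P'$ and

$$\Delta=\sum_{i\le m}P'_{ii}=\sum_{i>m}(1-P_{ii}).$$

Subadditivity and concavity of $t^{p/2}$ give

$$\int\big|(x^TPx)^{p/2}-|\langle u,x\rangle|^p\big|\,d\sigma\le(\Delta/m)^{p/2}. \tag{8}$$

We claim that (6) forces an excess risk of at least $\tau|\eta|\Gamma/2$.

*Case $\Delta\le\Delta_0$.* This includes $d=1$. Let $O$ be an orthogonal map of $\mathbb R^m$ taking $u$ to $\bar w$, extended by the identity. Passing from $P$ to $OPO^T$ changes neither the contribution of the basis vectors nor the integral against $\sigma$. Only the integral against $\eta\chi_w\,d\sigma$ changes. Apply (8) to both projectors and use Lemma 3.4. Since $\eta<0$ and $\kappa_w\le1$,

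$$F(OPO^T)-F(P)\ge\tau|\eta|\,(\Gamma-2\cdot\Gamma/4)=\tau|\eta|\Gamma/2.$$

*Case $\Delta>\Delta_0$.* Let $P_u$ project onto the span of $u,e_{m+1},\dots,e_{m+d-1}$. By $t^{p/2}\le1-\frac p2(1-t)$ and (8),

$$F(P_u)-F(P)\ge\frac{p\Delta}{4d}-2\tau\Big(\frac\Delta m\Big)^{p/2}\ge\frac{p\Delta}{4d}-\frac{\tau\Gamma\Delta}{2\Delta_0}\ge\frac{p\Delta}{8d}\ge\frac{\tau\Gamma}2.$$

This proves the claim. By Proposition 3.3, the expected excess risk is at least $3\tau|\eta|\Gamma/8$ on average over $w$, and hence for some $w$. To finish, note that

$$\tau\Gamma\ge c\ell^{-C}\min\{b^{-p/2},1/d\},\qquad|\eta|\,b^{-p/2}=c\ell^{-1/2}\varrho(n_*).\qquad□$$

The matching algorithms need a uniform convergence bound. We use the standard fact that, over a class of sets of VC dimension $v$, the expected largest deviation of $n$-sample frequencies from probabilities is $O(\sqrt{v/n})$ [19, Theorem 8.3.23]. Slabs $\{y:|\langle u,y\rangle|\le s\}$ in $\mathbb R^q$ have VC dimension $O(q)$.

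**Lemma 4.2.** *Let $0<p\le1$, and let $y_1,\dots,y_n$ be independent copies of $y\in\mathbb R^q$. Then*

$$\mathbb E\sup_{V\in\mathbb R^{q\times j},\,\|V\|\le1}\Big|\frac1n\sum_i|V^Ty_i|^p-\mathbb E|V^Ty|^p\Big|\le C\big(j\,\mathbb E|y|^2\big)^{p/2}\,\frac{\min(n,q)^{(1-p)/2}}{\sqrt n}.$$

*Proof.* Rescale so that $\mathbb E|y|^2=1$, and first let $j=1$. Put $\theta=\min(n,q)^{-1/2}$ and write

$$|t|^p=\max(|t|,\theta)^p-\int_0^{\theta^p}1\{|t|^p\le s\}\,ds.$$

The first term is $\theta^{p-1}$-Lipschitz. Symmetrization and contraction bound its deviation by $C\theta^{p-1}/\sqrt n$. The VC bound for slabs bounds the deviation of the second term by $C\theta^p\min\{1,\sqrt{q/n}\}$. Both have the required size.

For general $j$, take $g\sim N(0,I_j)$ and use

$$|V^Ty|^p=\mathbb E_g|\langle Vg,y\rangle|^p/\mathbb E|g_1|^p,\qquad\mathbb E|Vg|^p\le j^{p/2}. \tag{9}$$

This reduces the claim to $j=1$. □

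Storing $n$ points and solving the empirical problem therefore gives excess risk $Cd^{p/2}\varrho(n)$, at the cost of $nD$ numbers. When $S\le D^2$, the following two-stage method is more economical.

1. Use the seed to draw $R\in\mathbb R^{q\times D}$ with independent $N(0,1/q)$ entries, where $q=dn$. Store $Rx_1,\dots,Rx_n$. Let $\hat V$ maximize $\sum_i|V^TRx_i|^p$ over $V\in\mathbb R^{q\times d}$ with $\|V\|\le1$.
2. On $n$ fresh points, run projected SGD from $U=0$ on the convex function $H(U)=\mathbb E_x|U^Tx-\hat V^TRx|$ over $\|U\|\le1$. Output the average iterate $\hat U$.

We analyze the second stage by a minimax argument of the kind used for terminal embeddings [13, 15].

**Theorem 4.3.** *Let $0<p\le1$ and $S\ge CDd\log(2DT)$. Then*

$$\mathcal R_1\le C\,d^{3p/4}\sqrt{\log(2DT)}\ \varrho(n_*).$$

*Proof.* Define

$$\mathcal Z=\{\mathbb E[s(x)x]:|s(x)|\le1\},\qquad\delta=\sup_{a\in\mathcal Z}\big||Ra|-|a|\big|,$$

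where $s$ is scalar-valued. The matrix deviation inequality [19, Theorem 9.1.1] states that

$$\mathbb E\delta\le Cq^{-1/2}\,\mathbb E\sup_{a\in\mathcal Z}|\langle g,a\rangle|,\qquad g\sim N(0,I_D).$$

The last supremum equals $\mathbb E_x|\langle g,x\rangle|$, whose mean is at most $1$. Thus $\mathbb E[d\delta]\le C\sqrt{d/n}$.

Now let $A=\mathbb E[x\,s(x)^T]$, where $s$ takes values in the unit ball of $\mathbb R^d$. For every unit vector $v$ we have $Av\in\mathcal Z$. By the Courant–Fischer theorem, corresponding singular values of $A$ and $RA$ differ by at most $\delta$. Their nuclear norms therefore differ by at most $d\delta$.

These matrices $A$ form a bounded convex set. For $\|V\|\le1$, the minimax theorem gives

$$\min_{\|U\|\le1}\mathbb E_x|U^Tx-V^TRx|=\sup_A\big(\langle V,RA\rangle-\|A\|_*\big)\le d\delta.$$

In the same way, for $\|U\|\le1$ the minimum over $\|V\|\le1$ equals $\sup_A(\langle U,A\rangle-\|RA\|_*)\le d\delta$.

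The subgradients in the second stage have Frobenius norm at most $1$, and the feasible set has Frobenius radius $\sqrt d$. With step size $\sqrt{d/n}$, the standard SGD bound [16] gives expected suboptimality at most $\sqrt{d/n}$. Hence $\mathbb EH(\hat U)\le C\sqrt{d/n}$.

Write $F(U)=\mathbb E_x|U^Tx|^p$ and $F_R(V)=\mathbb E_x|V^TRx|^p$. Since $p\le1$, we have $|F(U)-F_R(V)|\le(\mathbb E_x|U^Tx-V^TRx|)^p$. Consequently,

$$\max F-F(\hat U)\le(d\delta)^p+\big(\max F_R-F_R(\hat V)\big)+H(\hat U)^p.$$

By Lemma 4.2, $\mathbb E|Rx|^2\le1$ and Jensen's inequality, the right side has mean at most $C(d/n)^{p/2}$.

The method stores $dn^2+2Dd$ numbers, since $\hat V$ can be recomputed from the sketches. Round each number to $\Lambda=C\log(2DT)$ bits. The sketches are rounded relative to $\|R\|$, which is determined by the seed and has mean $O(\sqrt D)$. This adds at most $1/T$ to the risk, because the loss is Hölder continuous and the rounding errors enter the telescoping SGD bound additively.

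It remains to choose $n$. The theorem is trivial for $T=1$, so let $T\ge2$.

If $S\le D^2$, use the two-stage method with $n=\lfloor\min\{T/2,\sqrt{S/(2d\Lambda)}\}\rfloor$. Then $n\ge cn_*/\sqrt{d\Lambda}$ and $\varrho(n_*)=n_*^{-p/2}$, which gives the bound.

If $S>D^2$, store $n=\lfloor\min\{T,S/(D\Lambda)\}\rfloor\ge cn_*/\Lambda$ rounded points and solve the empirical problem. The bound follows from $\varrho(n)\le\sqrt{n_*/n}\,\varrho(n_*)$. □

### 4.2 Method Two

**Theorem 4.4.** *Let $0<p<2$ and $D>d\ge C\ell^2$. Then*

$$\mathcal R_2\ge c\,\ell^{-p-3/2}\,d^{-p/2}\min\Big\{1,\ \sqrt{\frac dT}+\frac d{\sqrt S}\Big\}.$$

*For $0<p\le1$ and all $D>d$,*

$$\mathcal R_2\le C\Big(\frac{D-d}D\Big)^{p/2}\min\Big\{1,\ \sqrt{\frac DT}+D\sqrt{\frac{\log(2DT)}S}\Big\}.$$

*Proof.* For the lower bound, take $m=d+1$ and $\eta>0$ with

$$\eta^2=c_0\min\{1,\ \max(m/T,\ m^2/(S\ell))\}.$$

Use the data $x=z/|z|\in\mathbb R^m\subset\mathbb R^D$. The column space of the output has dimension $D-d$, so it contains a unit vector $u\in\mathbb R^m$. The risk of the output is at least $F_w(u)$, whereas the matrix $[\bar w,e_{m+1},\dots,e_D]$ has risk $F_w(\bar w)$.

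By (7) and Lemma 3.4, the event (6) implies

$$F_w(u)-F_w(\bar w)\ge\eta\Gamma/2. \tag{10}$$

Proposition 3.3 now gives the lower bound.

For the upper bound, a uniformly random $U$ has expected risk at most $((D-d)/D)^{p/2}$. Alternatively, store $\lfloor\min\{T,S/(D\Lambda)\}\rfloor$ rounded points, minimize the empirical risk, and apply Lemma 4.2 with $j=D-d$. □

The same family gives a bound for relative error on finite data sets.

**Corollary 4.5.** *Let $0<p<2$, $D>d\ge C\ell^2$, $0<\epsilon\le c\ell^{-1-p}$ and $T\ge Cd^{1+p}/\epsilon^2$. Consider streams of $T$ points in the unit ball with $C\ell$-bit coordinates. Suppose that on every such stream a one-pass algorithm returns, with probability at least $2/3$, a $d$-dimensional subspace $L$ minimizing $\sum_t\operatorname{dist}(x_t,L)^p$ within a factor $1+\epsilon$. Then*

$$S\ge\frac{c\,d^2}{\epsilon^2\,\ell^{3+2p}}.$$

*Proof.* Take $m=d+1$ and $\eta=C\epsilon\ell^{1+p}\le1/5$, with $C$ so large that $\eta\Gamma/2>5\epsilon m^{-p/2}$. Feed the algorithm the points $z_t/|z_t|$, with coordinates rounded toward zero.

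Let $\hat F(v)=T^{-1}\sum_t|\langle v,x_t\rangle|^p$. For $|t|\le1$ we have $|t|^p=\int_0^11\{|t|^p>s\}ds$. So the VC bound for slabs shows that, with probability at least $0.9$,

$$\sup_{v\in\mathbb R^m,\,|v|=1}|\hat F(v)-F_w(v)|\le C\sqrt{m/T}\le\epsilon m^{-p/2}.$$

The rounding error is absorbed in this bound.

Choose a unit vector $u\in\mathbb R^m\cap L^\perp$. When the algorithm succeeds, $\hat F(u)\le(1+\epsilon)\hat F(\bar w)$. Since $F_w\le2m^{-p/2}$, we obtain $F_w(u)-F_w(\bar w)\le5\epsilon m^{-p/2}$ with probability more than $1/2$.

By (10), the event (6) then has probability less than $1/2$. Hence (5) fails, and $S>c_0m^2/(\eta^2\ell)$. □

For $1\le p<2$, a Lewis-weight sample [4] can be maintained in one pass by merging and reducing. By (9) it preserves the cost of every subspace, and it occupies $\tilde O(D^2/\epsilon^2)$ bits. For these $p$, Corollary 4.5 is therefore tight up to logarithmic factors whenever $d$ is proportional to $D$. For $p=2$, the second moment matrix gives the exact optimum with $\tilde O(D^2)$ bits.

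## 5 Conclusion

Replacing the square in PCA by a smaller power leaves the cost of an SGD step unchanged, but it makes the memory needed for accuracy $\epsilon$ polynomial in $1/\epsilon$. For $0<p\le1$ and $T\le e^{c\sqrt D}$ we have determined the trade-off up to logarithmic factors, for (1) in fixed dimension with enough memory to hold the output, and for (2) in fixed codimension. Our examples already lie on the unit sphere, so the normalization suggested in [11] does not help.

Some restriction on $T$ is necessary, since with exponentially many samples one can test the points of a net one at a time. The examples are worst-case distributions, and they do not conflict with good performance on data with a dominant inlier subspace. We have not determined the exact dependence on a growing dimension or codimension, the additive rate for $1<p<2$, or the effect of several passes.
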